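# How many transactions do the itemsets of size at most k determine?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The counts of small itemsets are usually regarded as a summary from which the rest of a dataset can only be estimated. We find, up to a constant factor, the number of transactions below which this summary loses nothing on slightly noisy data. Fix $k\ge2$ and $0<\alpha\le1/2$. Consider a dataset on $m$ items whose cells are independent and take each binary value with probability at least $\alpha$, for instance an arbitrary dataset in which each cell has been flipped with probability $\alpha$. There are constants $c,C>0$, depending only on $k$ and $\alpha$, such that the following holds with probability tending to 1 as $m\to\infty$. The exact counts of the itemsets of size at most $k$ determine the dataset, up to the order of its transactions, if there are at most $c\,m^{k-1}\log m$ transactions. They do not if there are at least $C\,m^{k-1}\log m$.

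The proof rests on a rigidity theorem for additive relations on the Boolean cube, and gives no efficient algorithm. Below the threshold, the finite model of Delacroix, Lenca and Lallich is the empirical distribution itself.

*Keywords:* itemset mining, redundancy, inverse frequent itemset mining, database reconstruction, tensor identifiability, maximum entropy model

## 1. Introduction

An itemset is redundant when its frequency can be inferred from the frequencies of other itemsets. Delacroix, Lenca and Lallich [5] base such inference on the principle of indifference: among the datasets of $n$ transactions which agree with the known counts, none is preferred. Averaging over these datasets gives their *finite model*. Letting $n$ grow at fixed frequencies gives their *mutual constrained independence* (MCI) model, which is the maximum entropy model. This construction raises two questions:

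1. When is there more than one dataset to average over?
2. How far apart can the finite model and the MCI model be?

Our main concern is the first question, for the set of all itemsets of size at most $k$. It is the uniqueness question of inverse frequent itemset mining [16]. In other words, it asks when the $k$-way marginal tables of a database disclose all of its records.

In the worst case, very few transactions are determined. The vectors of even weight and those of odd weight on $k+1$ items form two datasets of $2^k$ transactions with the same counts, in line with the logarithmic bound on the size of non-derivable itemsets [3].

More is known for random data. For $k=2$, Kueng and Tropp [13] recover on the order of $\sqrt m$ sign vectors from their second moments (see also [14]). Results on the span of random sign vectors [11, 17] give uniqueness for about $m$ vectors. For larger $k$, on the order of $m^{\lfloor(k-1)/2\rfloor}$ transactions can be recovered, from the parities of the counts for uniform data [1] and by tensor decomposition for randomly perturbed data [2]. Sum-of-squares methods for random tensors reach nearly $m^{3/2}$ components for $k=3$ [15]. Generic complex tensors of order $k\ge3$ are identifiable up to about $m^{k-1}/k!$ components [4], but genericity gives no information on points of the cube. Finally, the attack of [12] handles about $m^{k-1}$ transactions, even with noisy counts, but recovers a single column when all the others are known.

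We show that the threshold has order $m^{k-1}\log m$. This holds for every fixed $k\ge2$ and for every dataset, once its cells have been subjected to independent noise at a fixed rate. No column needs to be known. The threshold exceeds the generic rank of a symmetric tensor by a logarithmic factor, which has the same origin as in the coin weighing problem [6]: a count carries on the order of $\log m$ bits. Unlike several of the works above, we deal only with exact counts and with uniqueness, not with running time.

Section 3 states the result, section 4 proves the rigidity theorem on which it depends, and section 5 completes the proof. Section 6 returns to the second question.

## 2. Preliminaries

### *2.1. Notations*

A dataset is a matrix $X\in\{0,1\}^{n\times m}$, whose rows are transactions and whose columns $x^1,\dots,x^m$ correspond to items. The count of an itemset $I\subset[m]$ is the number of transactions containing $I$. The count of the empty itemset is $n$. We also use the following notations:

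- $d$ is the Hamming distance;
- an **isometry** of $\{0,1\}^n$ permutes the coordinates and complements some of them;
- an **$\alpha$-product law** is a law of independent bits, each equal to 1 with a probability in $[\alpha,1-\alpha]$;
- $+$ is addition over the integers and $\oplus$ is addition over $\mathbb F_2$;
- $H$ is entropy, $h$ is the binary entropy function and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.

Logarithms are in base 2.

### *2.2. Entropy tools*

We use the standard properties of entropy and divergence freely, including the variational inequality

$$\mathbb E_\nu F\ \ge\ -\log \mathbb E_\mu 2^{-F}-D(\nu\|\mu).\tag{1}$$

**Lemma 1.** *If $F_1,\dots,F_q$ take values in $[0,1]$ and are independent under $\mu$, then*
$$\mathbb E_\mu\sum_jF_j\le2\Big(\mathbb E_\nu\sum_jF_j+D(\nu\|\mu)\Big).$$

*Proof.* Apply (1) to $\sum_jF_j$, using $2^{-t}\le1-t/2$ on $[0,1]$ and $\log(1-t)\le-t$. □

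The entropic Ruzsa distance is $\Delta[U;V]=H(U'-V')-\frac12H(U)-\frac12H(V)$, where $U',V'$ are independent copies of $U,V$. We need two published results on finitely supported random variables. In both, $U_G$ is uniform on $G$.

- **Polynomial Freiman–Ruzsa theorem** [8, Theorem 1.8]. If $U$ takes values in $\mathbb F_2^N$, there is a subspace $G$ with $\Delta[U;U_G]\le6\Delta[U;U]$.
- **Small distances** [9, Proposition 1.3]. There are absolute constants $\varepsilon_0,C>0$ such that, in any abelian group, $\Delta[U;V]\le\varepsilon_0$ implies $\Delta[U;U_G]\le C\Delta[U;V]$ for some finite subgroup $G$.

The only finite subgroup of $\mathbb Z$ is $\{0\}$, and $\Delta[U;0]=H(U)/2$. Applying the second result to $U$ and $-V$ therefore gives an absolute constant $c>0$ such that, for independent integer-valued $U,V$,

$$H(U+V)\ge\tfrac12H(U)+\tfrac12H(V)+c\min\{1,H(U)\}.\tag{2}$$

We use the first result in the following form.

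**Lemma 2.** *Let $x,y$ take values in $\mathbb F_2^n$, with $y$ a function of $x$, and let $z=(x,y)$. There is a matrix $M$ such that $H(y\oplus Mx)\le12\Delta[z;z]$.*

*Proof.* Take $G$ as above, so that
$$2H(z\bmod G)+\dim G-H(z)=2\Delta[z;U_G]\le12\Delta[z;z].$$
Let $G_0$ be the set of elements of $G$ whose first component is zero. In a coset of $G$, the variable $x$ takes at most $2^{\dim G-\dim G_0}$ values. Hence $\dim G_0\le\dim G-H(z)+H(z\bmod G)$.

A complement $G_1$ of $G_0$ in $G$ is contained in the graph of a linear map $M$. Then $y\oplus Mx$ is a function of $z\bmod G_1$, whose entropy is at most $H(z\bmod G)+\dim G_0\le12\Delta[z;z]$. □

## 3. Rationale of the approach

### *3.1. Problem statement*

**Definition 1.** *A dataset $X$ is **$k$-determined** if every dataset with the same counts for all itemsets of size at most $k$ is obtained by permuting the rows of $X$.*

**Definition 2.** *A random dataset is **$\alpha$-smoothed** if its cells follow an $\alpha$-product law.*

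The probabilities may differ arbitrarily from cell to cell. The transactions therefore need not be identically distributed, and the items may be strongly associated in the data.

### *3.2. Reconstruction theorem*

**Theorem 1.** *Fix $k\ge2$ and $0<\alpha\le1/2$. Let $X$ be an $\alpha$-smoothed dataset of $n$ transactions on $m$ items.*

*(a) There is $c=c(k,\alpha)>0$ such that, if $n\le c\,m^{k-1}\log m$, then $X$ is $k$-determined with probability $1-o(1)$.*

*(b) If $n\ge C\,m^{k-1}\log m$ for a constant $C>\dfrac{k-1}{2\,k!\,h(\alpha)}$, then $X$ is $k$-determined with probability $o(1)$.*

*The limits are taken as $m\to\infty$ and are uniform in the probabilities of the cells.*

Any set of rows of a $k$-determined dataset is itself $k$-determined. We may thus assume $n=\lfloor c\,m^{k-1}\log m\rfloor$ in (a) and $n=\lceil C\,m^{k-1}\log m\rceil$ in (b).

*Proof of (b).* By Hoeffding's inequality, all counts lie within $\sqrt n\log m$ of their means with probability $1-o(1)$. There are at most $2^{(1+o(1))(k-1)m^k\log m/(2\,k!)}$ such lists of counts. Each is shared by at most $n!=2^{o(nm)}$ datasets which are $k$-determined.

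By Chebyshev's inequality applied to the log-likelihood, every dataset outside a set of probability $o(1)$ has probability at most $2^{-(1-o(1))h(\alpha)nm}$. The product of these three bounds tends to 0. □

### *3.3. Outline of the proof of (a)*

Suppose that $Y$ has the same counts as $X$, and fix a small block of columns in both datasets. Consider the itemsets made of $k-1$ items of the block and one outside item. They impose the same linear equations on every outside pair of columns $(x^b,y^b)$.

The solutions of these equations form an additive relation. We show that an additive relation covering a non-negligible set of columns $x$ is close to an isometry. A union bound over the contents of the block then shows that most columns of $Y$ are close to those of $X$, up to an isometry. The block of $Y$ now has a shorter description, so the argument can be repeated at a finer scale until no error remains.

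## 4. Additive relations on the cube

### *4.1. Rigidity theorem*

**Definition 3.** *A set $Z\subset\{0,1\}^n\times\{0,1\}^n$ is **$L$-additive** if, for all elements $(x_t,y_t)$ and $(x'_t,y'_t)$ of $Z$, not necessarily distinct,*
$$\sum_{t=1}^Ly_t=\sum_{t=1}^Ly'_t\quad\Longrightarrow\quad\sum_{t=1}^Lx_t=\sum_{t=1}^Lx'_t .$$
*A random element $z=(x,y)$ of $Z$ is **$g$-admissible** if $y$ is a function of $x$ and $D(x\|\mu)\le g$ for some $\alpha$-product law $\mu$.*

An $L$-additive set is $j$-additive for $j\le L$. In particular, $y$ determines $x$. Applying an isometry to the second component preserves both notions.

**Theorem 2** (Rigidity theorem)**.** *For every $0<\alpha\le1/2$ there are $L$ and $C_1\ge1$ with the following property. For every $n$, every $L$-additive $Z$ and every $g>0$, there is an isometry $\Pi$ such that all $g$-admissible elements of $Z$ satisfy*
$$\mathbb E\,d(x,\Pi y)\le C_1g .$$

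The bound does not depend on $n$, which lets us use it at all scales. A single isometry serves all product laws, which lets the columns have different laws.

### *4.2. Proof of the rigidity theorem*

*Preliminary step 1: Reversing the relation.* Sums of $y$'s determine sums of $x$'s, but our hypothesis concerns the law of $x$. We first establish an approximate converse.

**Lemma 3.** *For all $\beta,\eta>0$ there are $L$ and $C$ such that the following holds. Let $(x,y)$ and $(x',y')$ be random elements, possibly dependent, of an $L$-additive set. Suppose that $(x,x')$ has divergence at most $g$ from a product of $n$ laws on $\{0,1\}^2$ whose probabilities are all at least $\beta$. Then, for either sign,*
$$H(y\pm y'\mid x\pm x')\le\eta w+Cg,\qquad\text{where } w=\mathbb E\,d(x,y)+\mathbb E\,d(x',y').$$

*Proof.* Write $s=x\pm x'$ and $t=y\pm y'$. Let $(S_j,T_j)$ be the sum of $j$ independent copies of $(s,t)$, where $j$ is a power of 2 and $2j\le L$. Since $T_j$ determines $S_j$,
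$$H(T_j\mid S_j)=H(T_j)-H(S_j).$$
We bound this quantity from both sides.

For a law $\pi$ on three consecutive integers, let $H_j(\pi)$ be the entropy of its $j$-fold convolution. We claim that, for any law $\tau$ on the same integers,

$$\min\pi\ge\beta/2\quad\Longrightarrow\quad H_j(\tau)-H_j(\pi)\le C_\beta\|\tau-\pi\|_1,\tag{3}$$

with $C_\beta$ independent of $j$. The bound on the variance gives $H_j(\tau)\le\frac12\log j+O(1)$. If $\min\sigma\ge\beta/4$, the largest probability of $\sigma^{*j}$ is $O_\beta(j^{-1/2})$, so $H_j(\sigma)\ge\frac12\log j-O_\beta(1)$. This proves (3) when $\|\tau-\pi\|_1\ge\beta/4$.

Otherwise, every $\sigma$ on the segment from $\pi$ to $\tau$ has $\min\sigma\ge\beta/4$. The increments $H_j(\sigma)-H_{j-1}(\sigma)$ are non-increasing in $j$, by submodularity. Comparing $H_j$ with $H_{\lfloor j/2\rfloor}$ shows that they are $O_\beta(1/j)$. Now
$$H_j(\sigma)-H_{j-1}(\sigma)=\sum_v\sigma(v)D_v,\qquad D_v=D\big(\delta_v*\sigma^{*(j-1)}\,\big\|\,\sigma^{*j}\big),$$
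so each $D_v$ is $O_\beta(1/j)$. The derivative of $H_j$ along the segment is $j\sum_v(\tau-\pi)(v)D_v$, and (3) follows.

Let $\pi_a,\tau_a$ be the laws of the coordinates $s_a,t_a$. We have $\sum_a\|\tau_a-\pi_a\|_1\le2w$. By Pinsker's inequality, $\min\pi_a\ge\beta/2$ for all but $O_\beta(g)$ coordinates. Moreover, $S_j$ has divergence at most $jg$ from a product law, so $H(S_j)\ge\sum_aH_j(\pi_a)-jg$. As $H(T_j)\le\sum_aH_j(\tau_a)$, we obtain

$$H(T_j\mid S_j)\le2C_\beta w+C_{\beta,j}\,g.\tag{4}$$

For the lower bound, let $h_{j,a}$ be the entropy of the $a$-th coordinate of $T_j$, given all $j$ copies of $(s,t_1,\dots,t_{a-1})$. The chain rule gives
$$H(T_j\mid S_j)\ge\sum_ah_{j,a},\qquad H(t\mid s)=\sum_ah_{1,a}.$$
Under the conditioning, the two halves of a sum of $2j$ terms are independent, and each has entropy at most $\log(2j+1)$. Averaging (2) yields
$$h_{2j,a}\ge\Big(1+\frac c{\log(2j+1)}\Big)h_{j,a}.$$
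The product of these factors over the powers of 2 diverges. Hence $H(T_j\mid S_j)\ge\varphi_jH(t\mid s)$ for an absolute sequence $\varphi_j\to\infty$. Choose $j$ with $2C_\beta/\varphi_j\le\eta$ and apply (4). □

*Preliminary step 2: Linking coordinates.* A **link** at a coordinate $a$ is an equation $x_a=y_i$ or $x_a=1-y_i$. For two random elements $z,z^\circ$ of $Z$, let $\operatorname{err}(a)$ be the minimum, over the links at $a$, of
$$\Pr(z\text{ violates the link})+\Pr(z^\circ\text{ violates the link}).$$

**Lemma 4.** *For every $\eta>0$ there are $L$ and $0<\delta\le\eta$, depending on $\alpha$ and $\eta$, such that the following holds. Let $z,z^\circ$ be $g$-admissible elements of an $L$-additive set, and let $w=\mathbb E\,d(x,y)+\mathbb E\,d(x^\circ,y^\circ)$. If $g\le\delta w$, then $\sum_a\operatorname{err}(a)\le\eta w$.*

*Proof.* The case $w=0$ is trivial. It suffices to consider a sequence of instances with $L\to\infty$ and $g=o(w)$, and to prove that $\sum_a\operatorname{err}(a)=o(w)$. We do not assume that $w$ is large.

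The $\alpha$-product law $\mu$ associated with $x$ can be generated in two stages. First choose a subcube $\omega$: each coordinate is independently left free with probability $\alpha$, and is otherwise fixed to a random bit of suitable bias. Then choose a uniform point of $\omega$. We attach $\omega$ to $x$ by drawing it from the conditional law given $x$ in this construction. Let $R$ be its set of free coordinates.

A *label* is a function $\Lambda$ of $(\omega,z)$ which determines $\omega$. Its deficiency is
$$\operatorname{def}(\Lambda)=\mathbb E|R|-H(x\mid\Lambda).$$
This is the average divergence of $x$, given $\Lambda$, from the uniform law on $\omega$. We call $\Lambda$ *cheap* if $\operatorname{def}(\Lambda)=o(w)$. By the chain rule, $\operatorname{def}(\omega)\le g$, and $\omega$ has divergence at most $g$ from its reference law.

Let $z,z'$ be conditionally independent copies of $z$ given a cheap label $\Lambda$. Then $(x,x')$ has divergence at most $g+2\operatorname{def}(\Lambda)$ from the law of two uniform points of a reference subcube. That law is a product over the coordinates, with probabilities at least $\alpha/4$. Lemma 3 gives

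$$H(y\pm y'\mid x\pm x')=o(w).\tag{5}$$

*(i) The relation is linear modulo 2.* Take $\Lambda=\omega$. The vector $z\oplus z'$ is a function of $z+z'$ and also of $z-z'$, and these two vectors determine $(z,z')$. Therefore
$$H(z\oplus z'\mid\omega)\le H(z+z'\mid\omega)+H(z-z'\mid\omega)-2H(z\mid\omega).$$
The sum or difference of two independent, identically distributed bits has entropy at most $3/2$. By (5), each of the first two terms is thus at most $\frac32\mathbb E|R|+o(w)$. Since $H(z\mid\omega)=\mathbb E|R|-o(w)$, we get
$$H(z\oplus z'\mid\omega)-H(z\mid\omega)=o(w).$$
Lemma 2, applied for each $\omega$, gives matrices $M=M_\omega$ such that $\Lambda_1=(\omega,\,y\oplus Mx)$ is cheap.

*(ii) Each output depends on at most one input.* For each $\omega$, choose a set $I$ of rows, of maximal size $q$, for which there are disjoint sets $A,B\subset R$ of size $q$ with $M[I,A]$ and $M[I,B]$ invertible. We show that $\mathbb Eq=o(w)$.

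Let $z,z'$ be conditionally independent given $\Lambda_1$. Let $u=x\oplus x'$, with support $U$. Let $\rho$ be the rank of the submatrix of $M$ with rows $\{i:(Mu)_i=0\}$ and columns $U$. The chain rule for divergence gives
$$H(x\mid\Lambda_1,x+x')\ge\mathbb E|U|-2\operatorname{def}(\Lambda_1).$$
On the other hand, $y+y'$ reveals $y_i$ whenever $(Mu)_i=0$, so
$$H(x\mid\Lambda_1,x+x',y+y')\le\mathbb E(|U|-\rho).$$
By (5), $\mathbb E\rho=o(w)$. Furthermore,
$$\rho\ge F:=\operatorname{rank}M[I,U\cap(A\cup B)]-|I\cap\operatorname{supp}Mu|.$$

Suppose for a moment that $u$ is uniform on $\mathbb F_2^R$. The columns in $U\cap A$ contribute $q/2$ to the rank on average. They can be completed to a basis by columns of $B$, half of which lie in $U$ on average. So the first term of $F$ has mean at least $3q/4$, and it is a function of $2q$ independent bits with differences bounded by 1. The second term is binomial with parameters $q$ and $1/2$.

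The bounded differences estimate for exponential moments and the Cauchy–Schwarz inequality give $\mathbb E2^{-tF}\le2^{-tq/4+O(t^2q)}$. This is at most $2^{-tq/8}$ for a small absolute constant $t>0$. The true law of $u$ given $\Lambda_1$ has average divergence at most $2\operatorname{def}(\Lambda_1)$ from the uniform law. By (1),
$$\mathbb Eq\le8\,\mathbb E\rho+O(\operatorname{def}(\Lambda_1))=o(w).$$

It follows that $\Lambda=(\Lambda_1,y_I,x_{A\cup B})$ is cheap. Consider a row $i\notin I$. Adding rows of $I$ to it, we obtain a vector $r_A$ vanishing on $A$, and likewise a vector $r_B$ vanishing on $B$. If both had two nonzero entries in $R\setminus(A\cup B)$, we could enlarge $I$, $A$ and $B$. So one of them has at most one such entry.

Hence, given $\Lambda$, every $y_i$ is constant or satisfies a link at some $a\in R$. Let $R'\subset R$ be the set of coordinates which occur in these links, and select one such link at each $a\in R'$. Since $y$ determines $x$, we have $H(x\mid\Lambda)\le\mathbb E|R'|$. Thus

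$$\mathbb E|R\setminus R'|\le\operatorname{def}(\Lambda)=o(w).\tag{6}$$

*(iii) The links remain valid for other samples.* Let $\tilde z$ be a copy of $z$ or of $z^\circ$, independent of $(\omega,z)$, and let $\tilde\mu$ be its $\alpha$-product law. Let $E\subset R'$ be the set of coordinates whose selected link is violated by $\tilde z$.

Since $z$ satisfies the selected links, the triple $W=(\Lambda,\,x+\tilde x,\,y+\tilde y)$ determines the difference between the two sides of each link at $\tilde z$. When that difference is nonzero, it determines $\tilde x_a$.

Compare $(x,\tilde x)$, given $\Lambda$, with the product of the uniform law on $\omega$ and $\tilde\mu$. The average divergence is at most $\operatorname{def}(\Lambda)+g$. Conditioning both laws on $x+\tilde x$ does not increase it. Conditioning the true law further on $y+\tilde y$ adds at most $H(y+\tilde y\mid x+\tilde x)$, which is $o(w)$ by Lemma 3.

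Under the conditioned reference law, the bits $\tilde x_a$ with $a\in R$ and $x_a+\tilde x_a=1$ follow an $\alpha$-product law. Each such bit which is determined by $W$ therefore costs at least $\log\frac1{1-\alpha}$ in divergence. Consequently,
$$\mathbb E\,|\{a\in E:x_a\ne\tilde x_a\}|=o(w).$$
Given $(\Lambda,\tilde z)$, the set $E$ is fixed. Under the uniform law on $\omega$, the events $x_a\ne\tilde x_a$ for $a\in E$ are independent with probability $1/2$. Lemma 1 gives $\mathbb E|E|=o(w)$.

Using this for both choices of $\tilde z$, together with (6), we find $\mathbb E\sum_{a\in R}\operatorname{err}(a)=o(w)$. Finally, apply Lemma 1 to the law of $\omega$, with $F_a=\mathbf 1_{a\in R}\operatorname{err}(a)/2$. This gives $\alpha\sum_a\operatorname{err}(a)=o(w)$. □

*Proof of Theorem 2.* Take $L$ and $\delta$ from Lemma 4 with $\eta=\alpha/20$. We first show that, for any two $g$-admissible elements $z,z^\circ$, some isometry $\Pi$ satisfies

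$$\mathbb E\,d(x,\Pi y)+\mathbb E\,d(x^\circ,\Pi y^\circ)\le g/\delta.\tag{7}$$

Choose $\Pi$ minimizing the left-hand side $w$, and suppose that $w>g/\delta$. Apply Lemma 4 after replacing $y,y^\circ$ by $\Pi y,\Pi y^\circ$. We obtain links $a\mapsto i(a)$ of total error at most $\eta w$.

If the map $i(\cdot)$ misses $r$ values, there are at least $r/2$ disjoint pairs $\{a,a'\}$ with $i(a)=i(a')$. For each pair, the two links imply $x_a=x_{a'}$ or $x_a=1-x_{a'}$. This equation fails with probability at least $\alpha$ under $\mu$. Lemma 1 gives $\alpha r/2\le2(\eta w+g)$, so $r\le8\eta w/\alpha$. Changing $r$ links produces an isometry of total error at most $\eta w+2r<w$. This contradiction proves (7).

If there is no admissible element, the theorem is trivial. Otherwise, fix one, $z$, and an isometry $\Pi_0$ with $\mathbb E\,d(x,\Pi_0y)\le g/\delta$. Let $z^\circ$ be any admissible element, let $\Pi$ satisfy (7), and put $\sigma=\Pi\Pi_0^{-1}$. Then $\mathbb E\,d(x,\sigma x)\le2g/\delta$.

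Suppose that $\sigma$ moves or complements $q$ coordinates. From its cycles, we can select at least $q/3$ events $x_a\ne(\sigma x)_a$ which involve disjoint sets of coordinates and have probability at least $\alpha$ under $\mu$. Lemma 1 gives $q=O_\alpha(g)$. Hence
$$\mathbb E\,d(x^\circ,\Pi_0y^\circ)\le g/\delta+q=O_\alpha(g).\qquad\square$$

## 5. Proof of the reconstruction theorem

In this section, cells are coded by $\pm1$. This preserves additivity and turns isometries into signed permutations. Write $\chi_I(X_i)=\prod_{b\in I}X_{ib}$. The counts of the itemsets of size at most $k$ determine the sums $\sum_i\chi_I(X_i)$ for $|I|\le k$.

The constants $L$ and $C_1$ are those of Theorem 2. Implied constants depend only on $k$ and $\alpha$, and $m$ is large.

### *5.1. Separating blocks*

For $V\subset[m]$, let $\Phi_V(X)$ be the matrix with entries $\chi_J(X_i)$, where $i\in[n]$ and $J$ runs over the subsets of $V$ of size $k-1$. We call $V$ **$s$-separating** if $\Phi_V(X)^Tu\ne0$ for every nonzero $u\in\{-L,\dots,L\}^n$ with at most $s$ nonzero entries.

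The next proof combines an echelon argument in the style of [2] with Halász's use of disjoint bases [10], as in [7].

**Lemma 5.** *There is $c_0=c_0(k,\alpha)>0$ such that, if $v=|V|$ is large and $u\in\mathbb Z^n$ has $s\ge1$ nonzero entries, then*
$$\Pr\big(\Phi_V(X)^Tu=0\big)\le2^{-c_0\Gamma(s,v)},\qquad\Gamma(s,v)=\min\big\{sv,\ v^{k-1}\log(2+s/v^{k-2})\big\}.$$

*Proof.* Take disjoint subsets $V_1,\dots,V_{k-1}$ of $V$, each of size $v'=\lfloor v/(k-1)\rfloor$. Let $B_i$ be the tensor product of the restrictions of row $i$ to $V_2,\dots,V_{k-1}$, with $B_i=1$ if $k=2$. The event in question implies

$$\sum_iu_iX_{ib}B_i=0\quad\text{for every }b\in V_1.\tag{8}$$

Let $p_e$ be the largest probability that a product of $e$ such independent factors lies in a fixed subspace $W$ of dimension at most $(v'/2)^e$. A vector of $W$ is determined by $\dim W$ suitable coordinates, so $p_1\le(1-\alpha)^{v'/2}$.

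For $e\ge2$, view a tensor as a list of $v'$ slices. Let $W_j$ be the space of $j$-th slices of those elements of $W$ whose earlier slices vanish. Since $\sum_j\dim W_j=\dim W$, at most $v'/2$ indices satisfy $\dim W_j>(v'/2)^{e-1}$. Suppose that the product $B'$ of the last $e-1$ factors lies in none of the other spaces $W_j$. Then every nonzero $a$ with $a\otimes B'\in W$ has its first nonzero entry at one of those indices. The space of such $a$ therefore has dimension at most $v'/2$. Hence $p_e\le p_1+v'p_{e-1}$, and $p_e\le2^{-\Omega(v)}$ for $e\le k$.

Put $\rho=\min\{\lceil s/2\rceil,\lfloor(v'/2)^{k-2}\rfloor\}$. Scan the support of $u$, forming successive groups of $\rho$ linearly independent vectors $B_i$. Discard any vector which lies in the span of the current group (this never happens if $k=2$). The probability of discarding more than $s/2$ vectors is at most $2^s2^{-\Omega(sv)}$. Otherwise, we obtain $\ell=\lfloor\lceil s/2\rceil/\rho\rfloor\ge1$ complete groups.

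Condition on vectors $B_i$ for which this happens, and let $\psi(t)=(1-4\alpha(1-\alpha)\sin^2\pi t)^{1/2}$. By Fourier inversion on the torus, each equation (8) holds with probability at most
$$\int\prod_i\psi(u_i\langle\theta,B_i\rangle)\,d\theta\le\Big(\int_0^1\psi(t)^\ell\,dt\Big)^\rho\le(\ell+1)^{-\Omega(\rho)}.$$
The first inequality is Hölder's inequality over the groups. Within a group, the integer vectors $u_iB_i$ are linearly independent, so the phases are independent and uniform modulo 1.

The $v'$ equations (8) are conditionally independent, and $v\rho\log(\ell+1)=\Omega(\Gamma(s,v))$. □

Fix $0<\gamma\le1/2$ with $h(\gamma)\le c_0/8$. Let $\varepsilon>0$ be a small constant, to be chosen in section 5.3, and put
$$v(s)=\Big\lceil\max\big\{\sqrt m,\ \varepsilon m(s/n)^{1/(2k)}\big\}\Big\rceil .$$
We require $\varepsilon$ to be small enough that $v(2Ln)\le m/4$.

**Lemma 6.** *If $c$ is small enough in terms of $k,\alpha,\varepsilon$, the following holds with probability $1-o(1)$. For every $s$ and every interval $B\subset[m]$ with $|B|\ge v(s)$, every $V\subset B$ with $|V|\ge(1-\gamma)|B|$ is $s$-separating.*

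*Proof.* As $v(\cdot)$ is non-decreasing, it suffices to treat vectors with exactly $s\le n$ nonzero entries. Their number is at most $2^{s\log(2Len/s)}$. Let $v=|V|\ge v(s)/2$. We check that
$$s\log(2Len/s)\le c_0\Gamma(s,v)/4.$$
The left-hand side is always $o(sv)$. If $s\le v^{k-3/2}$, it is also $o(v^{k-1})$. If $s>v^{k-3/2}$, we bound it by $O(n\sqrt{s/n})$, whereas
$$v^{k-1}\log(2+s/v^{k-2})\ge\tfrac12v^{k-1}\log v=\Omega\big(\varepsilon^{k-1}m^{k-1}\sqrt{s/n}\,\log m\big).$$
A small $c$ gives the inequality in this case too.

Each interval $B$ contains at most $2^{h(\gamma)|B|}$ sets $V$, and $h(\gamma)|B|\le c_0v/4\le c_0\Gamma(s,v)/4$. By Lemma 5, the total probability of failure is at most $nm^22^{-c_0\sqrt m/4}$. □

### *5.2. Controlling the signs*

Let $Y$ be any dataset with the same counts as $X$. Apply an isometry $\Pi$ to all of its columns, and call the result $\tilde Y$. Row $i$ of $\tilde Y$ is a row of $Y$ multiplied by a sign $\sigma_i$. Put $\theta_i=\sigma_i^k$ and $N=\{i:\theta_i=-1\}$. Writing $\odot$ for the coordinatewise product, the itemsets of size $k$ give

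$$\Phi_V(X)^Tx^b=\Phi_V(\tilde Y)^T(\theta\odot\tilde y^b)\qquad\text{for all }b\notin V.\tag{9}$$

A column $b$ is **$w$-close** if $d(x^b,\tilde y^b)\le w$. Suppose that all but $\gamma m/2$ columns are $w$-close, and let $v\le m/4$. Disjoint intervals of length $v$ can cover half of $[m]$, so one of them contains a set $V$ of at least $(1-\gamma)v$ close columns.

The corresponding **description** consists of $V$, the set of cells of $V$ where $\tilde Y$ differs from $X$, and $N$. Together with the submatrix $X_V$, it determines the equations (9). Our union bounds run over descriptions. Their conclusions therefore hold simultaneously for all $Y$ and $\Pi$.

We use only the $O(\log m)$ scales $w=n2^{-j}\ge w_0$ and $w=w_0$, where $w_0\ge4C_1$ is a constant to be chosen.

**Lemma 7.** *With probability $1-o(1)$, whenever all but $\gamma m/2$ columns are $w$-close at one of these scales, $|N|\le4w\,v(2|N|)$.*

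*Proof.* Let $r=|N|$ and $v=v(2r)$, and suppose that $r>4wv$. Choose $V$ as above. By Lemma 6, we may assume that it is $2r$-separating. Fix $X_V$ and the description. For a pair of columns $(x,y)$, equation (9) reads
$$\Phi_V(X)^T(x-\theta\odot y)=\big(\Phi_V(\tilde Y)-\Phi_V(X)\big)^T(\theta\odot y).$$
The right-hand side involves only the rows where $\tilde Y_V$ and $X_V$ differ, of which there are at most $wv$.

Fix $x$ on these rows, and fix the set $E$ of at most $w$ positions where $x\ne y$. The right-hand side is then known. The vector $x-\theta\odot y$ equals $2x$ on $N\triangle E$ and vanishes elsewhere. By separation, $x$ is determined on $N\triangle E$.

Thus a column outside $V$ admits a $w$-close solution $y$ with probability at most
$$(n+1)^w(1-\alpha)^{r-w-wv}\le2^{-\alpha r/3}.$$
At least $m/2$ of these independent columns must admit one, which has probability at most $2^m2^{-\alpha rm/6}$. There are $2^{O(r\log m)}$ descriptions, and $r\ge\sqrt m$. A union bound concludes. □

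Put $\xi=\varepsilon wm/n$. Lemma 7 implies that $|N|\le8w\sqrt m$ or $(|N|/n)^{1-1/(2k)}\le16\xi$. In the second case, if $16\xi\le1$, then $|N|/n\le(16\xi)^{1+1/(2k)}$.

There are at most $\min\{2^n,(en/r)^r\}$ subsets of $[n]$ of size at most $r\le n$. Since $n=\varepsilon wm/\xi$, the set $N$ belongs to a fixed family of at most $2^{wm\kappa(w)}$ sets, where

$$\kappa(w)=O\Big(\varepsilon\min\{\xi^{-1},\xi^{1/(4k)}\}+\frac{\log m}{\sqrt m}\Big).\tag{10}$$

### *5.3. Halving the distance*

Suppose that all but $\gamma m/2$ columns are $w$-close. Choose $V$ in an interval of length $v=v(2Lw)$. The number of descriptions is at most $2^\lambda$, where
$$\lambda=O\big(vw\log(en/w)\big)+wm\kappa(w).$$
Let $Z$ be the set of pairs $(x,y)$ which satisfy (9) and $d(x,y)\le w$.

The set $Z$ is $L$-additive. Indeed, suppose that $\sum y_t=\sum y'_t$. Then $u=\frac12(\sum x_t-\sum x'_t)$ satisfies $\Phi_V(X)^Tu=0$. Its entries are integers bounded by $L$, and at most $2Lw$ of them are nonzero. Since $V$ is $2Lw$-separating, $u=0$.

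Let $\Pi'$ be the isometry given by Theorem 2 for $g=w/(2C_1)$, and define
$$F=\{x:\ (x,y)\in Z\text{ and }d(x,\Pi'y)>w/2\text{ for some }y\}.$$
Let $\mu_b$ be the law of column $b$. Then $\mu_b(F)<2^{-g}$. Otherwise, conditioning $\mu_b$ on $F$ and choosing such a $y$ for each $x$ would give a $g$-admissible element contradicting Theorem 2.

The set $F$ depends only on $X_V$ and the description. Put
$$q=em2^{-g/2}+2(\lambda+\sqrt m)/g .$$
The probability that at least $q$ columns outside $V$ lie in $F$ is at most
$$(em2^{-g}/q)^q\le2^{-gq/2}\le2^{-\lambda-\sqrt m}.$$
With probability $1-o(1)$, this happens for no description and no scale.

Now replace $\Pi$ by $\Pi'\Pi$. All the columns which were $w$-close become $w/2$-close, with at most $v+q$ exceptions. The proportion lost is
$$\frac{v+q}m=O\Big(2^{-w/(4C_1)}+\varepsilon\Big(\frac wn\Big)^{1/(2k)}\log\frac{en}w+\frac{\log m}{\sqrt m}+\kappa(w)\Big).$$
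By (10), the sum of these losses over all scales is $O(2^{-w_0/(4C_1)}+\varepsilon)+o(1)$.

We can now fix the constants. Set
$$g_0=\frac\gamma{4C_1},\qquad\gamma_0=\frac\gamma4\,(1-2^{-g_0}).$$
Choose $w_0$ large and $\varepsilon$ small, so that the total loss is at most $\gamma_0$. Then choose $c$ by Lemma 6.

Initially, every column is $n$-close. As $\gamma_0\le\gamma/2$, the step can be repeated at every scale. We obtain an isometry for which all but $\gamma_0m$ columns are $w_0$-close.

### *5.4. Exact reconstruction*

*Proof of Theorem 1(a).* Construct $V$ and $Z$ once more, with $w=w_0$. Since $n/m\to\infty$, we now have $v=o(m)$ and $\lambda=o(m)$. Let $\Pi'$ be given by Theorem 2 for $g=g_0$. Define
$$P=\{x:(x,y)\in Z\text{ for some }y\},\qquad F=\{x:(x,y)\in Z\text{ and }x\ne\Pi'y\text{ for some }y\}.$$
Call $b\notin V$ *regular* if $\mu_b(P)\ge2^{-g_0}$. For such a column, condition $\mu_b$ on $P$ and choose $y$ with $x\ne\Pi'y$ whenever possible. Theorem 2 gives $\mu_b(F)\le C_1g_0=\gamma/4$.

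By Hoeffding's inequality, with probability $1-o(1)$, the following hold for all $2^{o(m)}$ descriptions:

- at most $\gamma m/4+o(m)$ regular columns lie in $F$;
- if there are $r$ irregular columns, at least $(1-2^{-g_0})r-o(m)$ of them lie outside $P$.

Every $w_0$-close column outside $V$ lies in $P$. The second statement and the choice of $\gamma_0$ therefore give $r\le\gamma m/4+o(m)$. After replacing $\Pi$ by $\Pi'\Pi$, the datasets $X$ and $\tilde Y$ coincide on a set $G$ of at least $(1-3\gamma/4-o(1))m$ columns.

Pick $b_0\in G$ and let $V=G\setminus\{b_0\}$. By Lemma 6 with $B=[m]$, the set $V$ is $n$-separating. If $k$ is even, the itemsets of size $k-1$ in $V$ give $\Phi_V(X)^T(\mathbf 1-\sigma)=0$. If $k$ is odd, equation (9) for $b_0$ gives $\Phi_V(X)^T((\mathbf 1-\sigma)\odot x^{b_0})=0$. In both cases $\sigma=\mathbf 1$, so $\tilde Y$ is a row permutation of $Y$.

Equation (9) now reads $\Phi_V(X)^T(x^b-\tilde y^b)=0$ for every $b\notin V$. By separation, $\tilde Y=X$. □

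## 6. Relation to MCI models

The finite model of [5], normalized to a probability measure, is the average of the empirical distributions of all datasets with the given counts. Under the hypotheses of Theorem 1(a), it equals the empirical distribution of $X$ with probability $1-o(1)$. Every itemset of size greater than $k$ is then exactly redundant.

The MCI model is the law of maximum entropy with the given frequencies [5, Theorem 3]. It does not use the number of transactions, and this can change the answer completely.

**Corollary 1.** *Let $k=2$ and let $X$ be uniformly distributed. Suppose that $n/m\to\infty$ and $n\le c(2,\frac12)\,m\log m$. Then the total variation distance between the finite model and the MCI model tends to 1 in probability.*

*Proof.* Keep the $\pm1$ coding and add a constant column with index 0. Write the matrix of empirical second moments as $\mathrm{Id}+A$. With probability $1-o(1)$, its entries satisfy $A_{ab}=O(\sqrt{\log m/n})$, and $\|A\|=O(\sqrt{m/n})$ [18, Theorem 4.6.1].

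Let $\delta=(m/n)^{1/4}$ and $\Sigma=\mathrm{Id}+\big(\sin\frac{\pi A_{ab}}{2\delta}\big)_{a,b}$. The linear part of the sine contributes $O(\delta)$ in operator norm, and the remainder has entries $o(1/m)$. So $\Sigma$ is positive definite.

Let $(\zeta_0,\dots,\zeta_m)$ be a centered Gaussian vector with covariance $\Sigma$. For $a\ne b$,
$$\mathbb E\operatorname{sign}(\zeta_a\zeta_b)=\tfrac2\pi\arcsin\Sigma_{ab}=A_{ab}/\delta .$$
Mix the law of $(\operatorname{sign}\zeta_0\zeta_b)_{1\le b\le m}$, with weight $\delta$, and the uniform law, with weight $1-\delta$. The mixture has the observed frequencies and entropy at least $(1-\delta)m$.

The MCI model $\mathbf p$ has at least this entropy. If $S$ is the set of observed transactions, then
$$(1-\delta)m\le H(\mathbf p)\le1+\mathbf p(S)\log n+(1-\mathbf p(S))m.$$
Hence $\mathbf p(S)\to0$, whereas the finite model is supported on $S$. □

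## 7. Conclusion

For fixed $k\ge2$ and a fixed rate of independent noise, the exact counts of the itemsets of size at most $k$ determine on the order of $m^{k-1}\log m$ transactions, whatever the underlying data. This is, up to a constant factor, the most that the number of bits in the counts allows.

Two questions remain open. We have not matched the constants in Theorem 1, and we expect the counting bound in part (b) to be sharp for uniform data. We also do not know how much of this range can be reconstructed in polynomial time.
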